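# Worst-case Limits of Step Size Determination for Logit-based Stochastic Traffic Equilibrium Models, and a Metered Averaging Algorithm That Overcomes Them

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The standard algorithms for the stochastic user equilibrium (SUE) problem load the network and move toward the loaded flow. They differ in the step size. This paper asks how much any step size can achieve. Let $\kappa$ be the largest equilibrium path delay, measured in logit units. For Bureau of Public Roads (BPR) costs with any exponent $p>1$, we construct multinomial logit (MNL) networks on which every sequence of step sizes in $[0,1]$, started from the free-flow loading, needs exponentially many iterations in $\kappa$. On a second family, with $\kappa=6$, every such sequence needs a power of $1/\varepsilon$ iterations to reach relative flow error $\varepsilon$. Both barriers disappear if part of the demand may be withheld temporarily. For separable nondecreasing costs whose delays have elasticity at most $p$, a metered averaging algorithm solves the MNL and cross-nested logit (CNL) SUE models in $O\big(p^2(1+\kappa)\ln((2+\kappa)/\varepsilon)\big)$ loadings, regardless of the size of the network. For fixed $p$, large $\kappa$ and $\varepsilon\le\kappa^{-2}$, this is optimal among schemes that average loadings, up to a factor $O(\ln^2\kappa)$.

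**Keywords:** transportation; stochastic user equilibrium; step size determination; iteration complexity; cross-nested logit

## 1. Introduction

The stochastic user equilibrium (SUE) problem is a basic model of traffic assignment (Daganzo and Sheffi, 1977; Sheffi, 1985). It is a fixed-point problem $f=F(f)$, where $F$ is the stochastic network loading, and it is commonly solved by the iteration

$$f^{n+1}=f^n+\alpha_n\big(F(f^n)-f^n\big). \tag{1}$$

A long line of research has sought good step sizes $\alpha_n$. It includes the method of successive averages (MSA) (Powell and Sheffi, 1982), line searches (Chen and Alfa, 1991; Maher, 1998), and self-regulated averaging (SRA) (Liu et al., 2009). Du et al. (2021) adapted the step size of Barzilai and Borwein (BB) (1988) to the multinomial logit (MNL) and cross-nested logit (CNL) models. In their tests it needed few iterations, and it was much less sensitive to congestion than the SRA and Armijo schemes. Their results raise a natural question: can any step size scheme have this robustness on all networks?

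The existing guarantees do not answer it. The analysis of Du et al. (2021) requires the Lipschitz constant of $f-F(f)$ to be less than $2^{1/3}$ times its modulus of strong monotonicity. Bar-Gera and Boyce (2006) and Bagchi and Boyles (2026) obtained linear rates for small constant steps, but only near the equilibrium. Accelerated first-order methods (Vu et al., 2021; Oyama et al., 2022) have global rates, with smoothness constants that can grow with the network. For deterministic equilibria, Fischer et al. (2010) obtained bounds in terms of the elasticity of the link costs, with polynomial dependence on the inverse accuracy.

This paper answers the question for steps in $[0,1]$ and the usual free-flow initialization. We measure congestion by a dimensionless index $\kappa$. In the MNL model it is the dispersion parameter times the largest equilibrium path delay. For example, a dispersion parameter of 0.1 per minute and delays of at most one hour give $\kappa\le 6$.

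First, step size determination fails in the worst case for Bureau of Public Roads (BPR) costs with any exponent above one. The number of iterations can be exponential in $\kappa$ (Theorem 1). At $\kappa=6$ it can be a power of the inverse accuracy (Theorem 2). Both bounds hold even for steps chosen with full knowledge of the solution. Second, the failure is removed by limiting how quickly demand is admitted. The resulting algorithm converges linearly, at a rate that depends only on $\kappa$ and the elasticity of the delays (Theorem 3). Third, no scheme that averages loadings can improve this rate by more than logarithmic factors in $\kappa$, for fixed elasticity (Theorem 4).

Several ideas come from earlier work. Spiess (1990) observed that steep BPR functions slow down assignment algorithms. Revealing one coordinate per iteration is a classical way to prove lower bounds (Nesterov, 2004; Jaggi, 2013), and Guzmán and Nemirovski (2015) used staggered offsets to do so for smoothed functions. In Theorems 1 and 2, the offsets are produced by the congestion that the iterates themselves create. Starting small and limiting multiplicative growth is familiar from positive linear programming (Young, 2001; Awerbuch and Khandekar, 2009). Our merit function modifies the primal-dual gap used for logit dynamics (Hofbauer and Sandholm, 2007) and conditional gradient methods (Bach, 2015).

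Section 2 describes the models and the classes of schemes. Section 3 proves the limits of step size determination. Section 4 presents the algorithm and its analysis. Section 5 gives extensions, and Section 6 concludes.

## 2. Two Logit-based SUE Models and Step Size Determination Schemes

### 2.1. The MNL and CNL SUE models

Each origin-destination (O-D) pair $w$ has demand $q_w>0$ and a fixed, finite working set of simple paths. Let $Q=\sum_w q_w$. Links that lie on no path are discarded.

In the CNL model (Prashker and Bekhor, 1999), each pair has its own nests $m$. An *alternative* $j$ consists of a nest and a path with inclusion coefficient $\iota_j>0$ in that nest. Whenever $j$, $m$ and $w$ appear together, $m$ is the nest of $j$ and $w$ is its pair. For a flow $f=(f_j)\ge0$, write $f_m=\sum_{j\in m}f_j$. The link flows are $x_a=\sum_{j\ni a}f_j$, and the costs are $c_j=\sum_{a\in j}t_a(x_a)$.

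With dispersion parameter $\theta>0$ and nesting coefficient $\mu\in(0,1]$, the loading is

$$F_j(f)=q_w\frac{(\iota_je^{-\theta c_j})^{1/\mu}\,Y_m^{\mu-1}}{\sum_{m'\in w}Y_{m'}^{\mu}},\qquad Y_m=\sum_{j\in m}(\iota_je^{-\theta c_j})^{1/\mu}.$$

The MNL model is the case of $\mu=1$, $\iota_j=1$ and one nest per pair. Its alternatives are the paths.

Define the scaled link and path delays by

$$d_a(x)=\frac{\theta}{\mu}\big(t_a(x)-t_a(0)\big),\qquad D_j(f)=\sum_{a\in j}d_a(x_a).$$

**Assumption 1.** *Each $d_a$ is continuous and nondecreasing. For some $p\ge1$, $d_a(\lambda x)\le\lambda^pd_a(x)$ for all $a$, $x\ge0$ and $\lambda\ge1$.*

This assumption is used throughout. It holds for BPR costs $t_a(x)=t_a^0(1+B_a(x/C_a)^{p_a})$ with $B_a\ge0$ and $0<p_a\le p$.

The equilibrium $f^*=F(f^*)$ exists and is unique (Fisk, 1980; Prashker and Bekhor, 1999). Stars denote equilibrium values. The *congestion index* and the *relative flow error* are

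$$\kappa=\max_jD_j^*,\qquad \operatorname{err}(f)=\|f-f^*\|_1/Q.$$

Let $\bar f=F(0)$ be the free-flow loading. Define the expected delays $s_m(f)\ge0$ and $s_w(f)\ge0$ by

$$e^{-s_m}=\sum_{j\in m}\frac{\bar f_j}{\bar f_m}e^{-D_j},\qquad e^{-\mu s_w}=\sum_{m\in w}\frac{\bar f_m}{q_w}e^{-\mu s_m}.$$

Since $Y_m(f)=Y_m(0)e^{-s_m}$, the loading can be written as

$$F_j(f)=\bar f_j\exp\big(\mu s_w+(1-\mu)s_m-D_j\big). \tag{2}$$

In particular,

$$0\le s_m^*,\,s_w^*\le\kappa,\qquad f^*\ge e^{-\kappa}\bar f. \tag{3}$$

### 2.2. Step size schemes and averaging schemes

We set $f^0=0$, so that $f^n$ is the flow obtained from $n$ loadings. We consider three nested classes of schemes.

A *step size scheme* sets $f^1=\bar f$ and then follows Eq. (1) with arbitrary $\alpha_n\in[0,1]$. This covers MSA, SRA, and the Armijo and exact line searches on $[0,1]$. Du et al. (2021, Proposition 1) state that the BB steps lie in $(0,1]$. We do not rely on that statement. Our results cover the BB scheme whenever its steps lie in, or are clipped to, $[0,1]$.

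An *averaging scheme* may use all earlier loadings:

$$f_j^n=\sum_{i<n}\lambda_m^{n,i}F_j(f^i),\qquad \lambda_m^{n,i}\ge0,\qquad \sum_{i<n}\lambda_m^{n,i}\le1.$$

It is *conservative* if, for $n\ge1$, the weights sum to one and are common to the nests of each pair. Its iterates then satisfy demand conservation. Conservative schemes include all step size schemes, O-D-specific step sizes, and simplicial decomposition over the stored loadings.

No restriction is placed on how the steps or weights are found, and the work of finding them is not counted.

## 3. Limits of Step Size Determination

All networks in this section use the MNL model and a fixed BPR exponent $p>1$.

### 3.1. A network that traps the iteration

We specify a network by listing the congestible links of each path, a positive flow $f^*$ that meets the demands, and a number $d_a^*>0$ for each congestible link. These data can always be realized, as follows.

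Give link $a$ the cost $t_a(x)=1+\theta^{-1}d_a^*(x/x_a^*)^p$. Order the congestible links, and lead each path through its own links in this order by private connectors of constant cost. These paths form the working set. Choose the connector costs so that $\theta$ times the free-flow cost of path $j$ equals $C-\ln f_j^*-D_j^*$, where $C$ is a large constant. For two paths $j,k$ of one pair,

$$\frac{F_j(f)}{q_w}\le\frac{F_j(f)}{F_k(f)}=\frac{f_j^*}{f_k^*}\exp\big(D_j^*-D_k^*-D_j(f)+D_k(f)\big). \tag{4}$$

The equality shows that $f^*$ is the equilibrium.

For a large integer $N$, put

$$\tau=\frac1{4N},\qquad T=\left\lfloor\min\left\{\sqrt{\frac Np},\ \frac38\left(\frac{N^{p-1}}{4+2\ln 4N}\right)^{1/p}\right\}\right\rfloor. \tag{5}$$

The *trap* is an O-D pair with unit demand, paths $1,\dots,N$, and $f_j^*=1/N$. For each $i<j$ there is a link used only by paths $i$ and $j$, with equilibrium delay $\min(j,T)/(TN)$. At a flow $f$, its delay is

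$$\frac{\min(j,T)}{T}\,A\,(f_i+f_j)^p,\qquad A=2^{-p}N^{p-1}. \tag{6}$$

These links contribute at most 1 to each $D_j^*$. The trap may be part of a larger network, and its paths may use further congestible links, provided that paths $2,\dots,N$ all use the same further links.

A flow is *$n$-confined* if its trap flows sum to one and $f_j\le\tau$ for every trap path $j>n$. This property is preserved by convex combinations and by increasing $n$. The following proposition shows that one loading releases at most one path.

**Proposition 1.** *Let $f$ be $n$-confined, with $1\le n\le T-1$. Then $\|f-f^*\|_1\ge1$. If $n\le T-2$, then $F(f)$ is $(n+1)$-confined.*

**Proof.** The trap flows of $f$ and $f^*$ have the same total, and $n\le\sqrt N-1\le N/4$. Hence $\|f-f^*\|_1\ge2(N-n)(1/N-\tau)\ge1$.

Now let $n\le T-2$ and $S=\sum_{i\le n}f_i^p$. The first $n$ paths carry at least $3/4$, so $S\ge(3/4)^pn^{1-p}$. Minkowski's inequality and $N\ge pT^2$ give

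$$\sum_{i\le n}(f_i+\tau)^p\le\big(S^{1/p}+\tau n^{1/p}\big)^p\le S\Big(1+\frac n{3N}\Big)^p\le Se^{1/(3T)}\le S\Big(1+\frac1{2T}\Big).$$

Fix $j\ge n+2$. The further links cancel when paths $j$ and $n+1$ are compared, so only the links in Eq. (6) matter. Their delay on path $j$ is at least $(n+2)AS/T$. Their delay on path $n+1$ is at most

$$\frac{n+1}{T}AS\Big(1+\frac1{2T}\Big)+NA(2\tau)^p\le\frac{n+3/2}{T}AS+1.$$

By Eq. (5),

$$D_j(f)-D_{n+1}(f)\ge\frac{AS}{2T}-1\ge\frac12\Big(\frac38\Big)^p\frac{N^{p-1}}{T^p}-1\ge1+\ln4N.$$

Since $D_j^*-D_{n+1}^*\le1$, Eq. (4) gives $F_j(f)\le\tau$. ∎

### 3.2. Lower bounds

The first result applies to every conservative scheme.

**Theorem 1.** *Let $p>1$ and $0<c<\min\{1/2,\,1-1/p\}$. For every sufficiently large $\kappa$, there is an MNL network with one O-D pair, BPR exponent $p$ and congestion index $\kappa$ on which every conservative averaging scheme satisfies*

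$$\operatorname{err}(f^n)\ge1\qquad\text{for all } n\le e^{c\kappa}.$$

**Proof.** Take the trap with $N=\lfloor e^{\kappa-1}/4\rfloor$. Add a private link to path 1 so that $D_1^*=\kappa$. By Eq. (4), $F_j(0)\le e^{1-\kappa}\le\tau$ for $j\ge2$, so $F(0)$ is 1-confined.

By Proposition 1 and induction, the loadings $F(f^0),\dots,F(f^{n-1})$ and their convex combination $f^n$ are $n$-confined for $1\le n\le T-1$. Thus $\operatorname{err}(f^n)\ge1$ for these $n$, and also for $n=0$. By Eq. (5), $T-1\ge e^{c\kappa}$ for large $\kappa$. ∎

An error of at least 1 means that at least half of the demand would have to be rerouted to reach the equilibrium.

When $\kappa$ is fixed, Eq. (3) prevents the free-flow loading from being concentrated enough to start a large trap. The next proof builds a cascade of O-D pairs that drives the iteration into the trap.

**Theorem 2.** *For every $p>1$ there is $c>0$ with the following property. For every sufficiently small $\varepsilon>0$, there is an MNL network with BPR exponent $p$, congestion index $\kappa=6$ and size polynomial in $1/\varepsilon$ on which every step size scheme satisfies*

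$$\operatorname{err}(f^n)>\varepsilon\qquad\text{for all } n\le\varepsilon^{-c}.$$

**Proof.** *The network.* For a large integer $L$ and $1\le l\le L$, set

$$r_l=256^{2^{l-1}},\qquad b_l=\lceil(r_l+1)^p\rceil,\qquad q_l=r_lr_{l+1}\cdots r_L,\qquad q_{L+1}=1.$$

Arrange O-D pairs in a rooted tree. The root, at level $L+1$, is the trap with $N=\sqrt{r_L}/16$. Each pair at level $l+1$ has $b_l$ children at level $l$.

A pair at level $l\le L$ has demand $q_l$ and two paths, a *main path* and a *detour*. The detour has equilibrium flow $q_{l+1}=q_l/r_l$ and contains a *detour link* with equilibrium delay $1/b_l$. The main path passes through the detour links of all the children of the pair. At the root, paths $2,\dots,N$ pass through these links and play the role of the main path. At level 1, the main path has no congestible link, and the detour has an extra private link that raises its equilibrium delay to 6. Thus $\kappa=6$.

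A detour link at level $l$ is used only by its own pair and the parent. Its equilibrium flow lies in $[q_{l+1},2q_{l+1}]$. At any flow that meets the demands it carries at most $(r_l+1)q_{l+1}$, so its delay is at most 1.

*The cascade.* Say that level $l\le L$ is *triggered* if each of its pairs has at least half of its demand on the detour. Level 1 is triggered at time $n_1=1$, by Eq. (4) and $e^6>255$.

Put $\sigma_l=1/4$ for $l<L$ and $\sigma_L=1/(8N)$. Suppose that level $l$ is triggered at time $n_l$. Let $\pi_n=\prod_{i=n_l}^{n-1}(1-\alpha_i)$. Then $f^n$ is a convex combination of $f^{n_l}$, with weight $\pi_n$, and the loadings $F(f^i)$ for $n_l\le i<n$. Let $n_{l+1}$ be the first $n$ with $\pi_n<\sigma_l$. If there is none, set $n_{l+1}=\infty$ and stop.

For $n_l\le n<n_{l+1}$, every detour at level $l$ carries at least $\sigma_lq_l/2$. Hence

$$\|f^n-f^*\|_1\ge q_{l+1}(\sigma_lr_l/2-1)\ge1, \tag{7}$$

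and every main path at level $l+1$ has delay at least $(\sigma_lr_l/4)^p$.

If $l<L$, this delay is at least $r_l/16$. By Eq. (4), the share of such a main path in $F(f^n)$ is at most $r_l^2e^{2-r_l/16}\le1/4$. Its share in $f^{n_{l+1}}$ is therefore at most $1/4+1/4$. So level $l+1$ is triggered at time $n_{l+1}$.

If $l=L$, each trap path $j\ge2$ has delay at least $(8N)^p$, while path 1 has delay at most $NA=(N/2)^p$. Eq. (4) gives $F_j(f^n)\le e^{2-7N}\le\sigma_L$. Thus $f_j^{n_{L+1}}\le2\sigma_L=\tau$, and $f^{n_{L+1}}$ is 1-confined.

Inequality (7) applies until this happens, and Proposition 1 applies from then on. Consequently $\operatorname{err}(f^n)\ge1/Q$ for all $n\le T-1$.

*The parameters.* Since $b_l\le r_l^{2p}$ and $\prod_lr_l\le r_L^2$, we have $Q\le2\prod_lb_lr_l\le2r_L^{4p+2}$. Choose the largest $L$ with $2r_L^{4p+2}<1/\varepsilon$. Then $1/Q>\varepsilon$, and maximality gives $2r_L^{8p+4}\ge1/\varepsilon$. By Eq. (5), $T-1$ is at least a fixed positive power of $r_L$, and hence of $1/\varepsilon$. The numbers of links and paths are polynomial in $r_L$. ∎

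**Remark 1:** These networks are well conditioned at the equilibrium. There the Jacobian of $f-F(f)$ is $I+\Sigma H$, where $0\preceq\Sigma\preceq\operatorname{diag}(f^*)$ is the demand-weighted logit covariance matrix and $H\succeq0$ is the Jacobian of $D$. The Cauchy-Schwarz inequality on each link gives $H\preceq p\kappa\operatorname{diag}(f^*)^{-1}$. So the eigenvalues lie in $[1,1+p\kappa]$, which is $[1,25]$ in Theorem 2 with $p=4$. A local spectral analysis therefore cannot detect the difficulty.

## 4. A Path-based Algorithm with Metered Loading

In the trap, concentrated flow creates large cost differences, and these make the next loading concentrated too. A conservative scheme cannot remove old flow without adding the same amount of equally concentrated flow. We now separate the two operations.

### 4.1. Implementation of the algorithm

The algorithm has one input $M\ge1$ besides $p$. Set

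$$\alpha=\frac1{16p^2M},\qquad\gamma=\frac1{4p}.$$

It keeps a number $\nu_i$ for each index $i$, where $i$ ranges over the nests and the O-D pairs. These numbers replace the expected delays in Eq. (2). They may fall freely, but they may rise by only $\gamma$ per iteration.

**Algorithm. Metered averaging**

*Step 0: Initialization.* Set $f=0$ and $\nu_i=-M$ for all $i$.

*Step 1: Metered loading.* Compute

$$g_j=\bar f_j\exp\big(\mu\nu_w+(1-\mu)\nu_m-D_j(f)\big). \tag{8}$$

*Step 2: Averaging.* Set $f^+=(1-\alpha)f+\alpha g$.

*Step 3: Meter update.* With $s_m^+=s_m(f^+)$, set

$$\nu_m^+=\min\{\nu_m+\gamma,\ M,\ s_m^+\},\qquad \nu_w^+=\min\{\nu_w+\gamma,\ M,\ \hat s_w\},$$

where

$$e^{-\mu\hat s_w}=\sum_{m\in w}\frac{\bar f_m}{q_w}e^{-\mu\nu_m^+}\big(1-\mu+\mu e^{\nu_m^+-s_m^+}\big). \tag{9}$$

Replace $(f,\nu)$ by $(f^+,\nu^+)$ and return to Step 1.

Since $1-\mu+\mu e^t\ge e^{\mu t}$, we have $\hat s_w\le s_w(f^+)$. Thus $\nu\le s(f)$ at every iteration. Comparing Eqs. (2) and (8) gives $g_j=\beta_mF_j(f)$ with $0<\beta_m\le1$. The algorithm is therefore an averaging scheme, and it uses one loading per iteration.

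For the MNL model, $\hat s_w=s_w(f^+)$, and the algorithm reduces to

$$f_j^+=(1-\alpha)f_j+\alpha\,e^{\nu_w-s_w(f)}F_j(f),\qquad \nu_w^+=\min\{\nu_w+\gamma,\ M,\ s_w(f^+)\}. \tag{10}$$

The flow update differs from Eq. (1) by one scalar factor for each O-D pair.

### 4.2. Convergence results

**Assumption 2.** *$M\ge\max\{1,\kappa\}$.*

Put $\phi=e^{-M}\bar f$ and $\rho=e^{1/(2p)}$. By Eq. (3),

$$\phi\le f^*,\qquad D_j(\phi)\le M. \tag{11}$$

For the analysis, attach a variable $z_m$ to each nest. It starts at $\bar f_m$ and is updated by

$$z_m^+=(1-\alpha)z_m+\alpha h_m,\qquad h_m=\bar f_me^{\mu(\nu_w-\nu_m)}.$$

Write $u=(f,z)$ and $v=(g,h)$, so that $u^+=(1-\alpha)u+\alpha v$. The pair $(u,\nu)$ is the *state*, and it determines $v$. Define the affine slack functions

$$R_m(u)=(1-\mu)(z_m-f_m),\qquad R_w(u)=q_w-\sum_{m\in w}\big(\mu f_m+(1-\mu)z_m\big).$$

The sum $R_w+\sum_{m\in w}R_m$ is the unassigned demand of pair $w$.

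A state with $u\ge0$ is *admissible* if it satisfies:

- (a) $-M\le\nu_i\le M$ for all $i$;
- (b) $R(u)\ge0$ and $R(v)\ge0$;
- (c) $(1-\alpha)f+\alpha g\le\rho f+\alpha\phi$.

**Proposition 2.** *The initial state is admissible, and one iteration preserves admissibility. After an iteration from an admissible state,*

$$\sum_iR_i(v^+)(\nu_i^+-\nu_i)\ge2\alpha\sum_iR_i(v^+)(M-\nu_i^+). \tag{12}$$

**Proof.** Initially $f=0$, $g=\phi$ and $z_m=h_m=\bar f_m$, so (a)–(c) hold. Now consider an iteration from an admissible state.

Since $s_m^+\ge0$, we have $\nu_m^+\ge-M$. The last factor in Eq. (9) is at most one, so $\hat s_w\ge-M$. This proves (a).

The inequality $R(u^+)\ge0$ holds because $R$ is affine. From $g_m^+=h_m^+e^{\nu_m^+-s_m^+}$ we obtain

$$R_m(v^+)=(1-\mu)h_m^+\big(1-e^{\nu_m^+-s_m^+}\big)\ge0,\qquad R_w(v^+)=q_w\big(1-e^{\mu(\nu_w^+-\hat s_w)}\big)\ge0.$$

This proves (b). It also shows that $R_i(v^+)>0$ only if $\nu_i^+=\min\{\nu_i+\gamma,M\}$. In that case

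$$\nu_i^+-\nu_i\ge\frac{\gamma}{2M}(M-\nu_i^+)\ge2\alpha(M-\nu_i^+),$$

which proves inequality (12).

For (c), note that $x^+\ge(1-\alpha)x$. Assumption 1 gives

$$D_j^+\ge(1-\alpha)^pD_j\ge(1-p\alpha)D_j. \tag{13}$$

If $D_j^+>2M$, then $g_j^+\le\phi_j$ by Eq. (8), and (c) holds for $j$. Otherwise, since $p\alpha\le1/16$,

$$D_j-D_j^+\le\frac{2Mp\alpha}{1-p\alpha}\le\frac2{15p}.$$

Hence $g_j^+\le e^{\gamma+2/(15p)}g_j\le\rho g_j$, and

$$(1-\alpha)f_j^++\alpha g_j^+\le(1-\alpha)(\rho f_j+\alpha\phi_j)+\alpha\rho g_j\le\rho f_j^++\alpha\phi_j.\qquad∎$$

Let $\operatorname{kl}(a,b)=a\ln(a/b)-a+b\ge0$, with $0\ln0=0$, and put

$$K(u,v)=\sum_j\operatorname{kl}(f_j,g_j)+\frac{1-\mu}{\mu}\sum_m\operatorname{kl}(z_m,h_m).$$

The merit function is $\Psi=W+2\alpha G$, where

$$W(u,\nu)=K(u,v)+\sum_i(M-\nu_i)R_i(u),\qquad G(u,\nu)=\sum_i(M-\nu_i)R_i(v).$$

At an admissible state $G\ge0$. The next proposition shows that $W$ bounds the error.

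**Proposition 3.** *Under Assumptions 1 and 2, every admissible state satisfies*

$$W\ge\sum_j\operatorname{kl}(f_j,f_j^*)+\sum_j\operatorname{kl}(f_j^*,g_j).$$

**Proof.** Let $z_m^*=f_m^*$, $u^*=(f^*,z^*)$ and $\nu^*=s(f^*)$. By Eq. (2), the state $(u^*,\nu^*)$ has $v=u^*$. Apply the identity

$$\operatorname{kl}(a,b)=\operatorname{kl}(a,c)+\operatorname{kl}(c,b)+(a-c)\ln(c/b)$$

to each term of $K(u,v)$, with $c$ the corresponding entry of $u^*$. The logarithms are

$$\ln(f_j^*/g_j)=\mu(\nu_w^*-\nu_w)+(1-\mu)(\nu_m^*-\nu_m)+D_j-D_j^*,$$

$$\ln(z_m^*/h_m)=\mu(\nu_w^*-\nu_w)-\mu(\nu_m^*-\nu_m).$$

In the resulting sum, the coefficient of $\nu_i^*-\nu_i$ is $-R_i(u)$. Therefore

$$W=K(u,u^*)+K(u^*,v)+\sum_a(x_a-x_a^*)\big(d_a(x_a)-d_a^*\big)+\sum_i(M-\nu_i^*)R_i(u).$$

The third term is nonnegative by monotonicity. The fourth is nonnegative by (b), Eq. (3) and Assumption 2. ∎

The following inequality controls the effect of a change in delays. It involves neither path lengths nor the number of paths through a link, which is why the final bound is independent of the network size.

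**Proposition 4.** *Let $f'$ and $g$ be positive flows with link flows $x'$ and $y$. For each link, let $\omega_a\ge0$, and let $\zeta_a$ lie between $0$ and $y_a/x_a'-1$. Put $\delta_j=\sum_{a\in j}\omega_a\zeta_a$ and $\Omega_j=\sum_{a\in j}\omega_a$. Then*

$$\sum_j\big[f_j'\delta_j+g_j(e^{-\delta_j}-1)\big]\le\sum_{j:\,\Omega_j>1}g_j\big(e^{-\delta_j}-1+\Omega_j\big).$$

**Proof.** The product of $y_a/x_a'-1-\zeta_a$ and $1-e^{-\zeta_a}$ is nonnegative. Together with $(1+\zeta)e^{-\zeta}\le1$, this gives

$$\frac{y_a}{x_a'}(1-e^{-\zeta_a})\ge(1+\zeta_a)(1-e^{-\zeta_a})\ge\zeta_a.$$

Put $\chi_j=\sum_{a\in j}\omega_a(e^{-\zeta_a}-1)$. Then

$$\sum_j(f_j'\delta_j+g_j\chi_j)=\sum_a\omega_a\big[x_a'\zeta_a-y_a(1-e^{-\zeta_a})\big]\le0.$$

If $\Omega_j\le1$, Jensen's inequality, with the remaining weight placed at zero, gives $e^{-\delta_j}-1\le\chi_j$. For the other $j$, use $\chi_j\ge-\Omega_j$. ∎

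**Proposition 5.** *Under Assumptions 1 and 2, an iteration from an admissible state satisfies $\Psi^+\le(1-\alpha/2)\Psi$.*

**Proof.** *The averaging step.* Let $\delta_j=D_j^+-D_j$. If $u$ is replaced by $u^+$ while $\nu$ is held fixed, then $g_j$ becomes $g_je^{-\delta_j}$ and $h$ is unchanged. Convexity gives $K(u^+,v)\le(1-\alpha)K(u,v)$, and $R$ is affine. Hence

$$W(u^+,\nu)\le(1-\alpha)W+\alpha G+E,\qquad E=\sum_j\big[f_j^+\delta_j+g_j(e^{-\delta_j}-1)\big]. \tag{14}$$

*A bound on $E$.* Let $y$ be the link flows of $g$. Abbreviate $d_a=d_a(x_a)$ and $d_a^+=d_a(x_a^+)$, and set

$$\omega_a=\frac{p\alpha}{1-\alpha}\max\{d_a,d_a^+\}.$$

Assumption 1 and the inequality $1-t^p\le p(1-t)$ on $[0,1]$ give

$$|d_a^+-d_a|\le p\max\{d_a,d_a^+\}\frac{|x_a^+-x_a|}{\max\{x_a,x_a^+\}}\le\omega_a\left|\frac{y_a}{x_a^+}-1\right|.$$

The last step uses $x_a^+-x_a=\frac{\alpha}{1-\alpha}(y_a-x_a^+)$. By monotonicity, $d_a^+-d_a=\omega_a\zeta_a$ for some $\zeta_a$ between $0$ and $y_a/x_a^+-1$. Thus Proposition 4 applies with $f'=f^+$.

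Let $\xi$ be the link flows of $\phi$. By (c), either $x_a^+\le\xi_a$ or $x_a^+\le\rho x_a/(1-\alpha)$. Since $(\rho/(1-\alpha))^p\le\frac{16}{15}e^{1/2}<2$, we have $\max\{d_a,d_a^+\}\le2d_a+d_a(\xi_a)$. By Eq. (11),

$$\Omega_j\le\frac{16}{15}p\alpha(2D_j+M)=\frac{2D_j+M}{15pM}.$$

Consider an alternative with $\Omega_j>1$. Then $D_j>7pM$, and hence $\Omega_j\le3p\alpha D_j$. Inequality (13) gives $e^{-\delta_j}-1\le p\alpha D_je^{D_j/16}$. Eqs. (8) and (11) give

$$g_j\le f_j^*e^{2M-D_j}\le f_j^*e^{-5D_j/7}.$$

Combining these bounds,

$$g_j\big(e^{-\delta_j}-1+\Omega_j\big)\le4p\alpha D_jf_j^*e^{-0.65D_j}\le4pe^{-4.5p}\,\alpha D_jf_j^*\le\frac{\alpha}{20}D_jf_j^*.$$

On the other hand, $\operatorname{kl}(f_j^*,g_j)\ge f_j^*(5D_j/7-1)\ge\frac47D_jf_j^*$. Propositions 3 and 4 therefore give $E\le\alpha W/2$. By inequality (14),

$$W(u^+,\nu)\le(1-\alpha/2)W+\alpha G\le(1-\alpha/2)\Psi. \tag{15}$$

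*The meter update.* With $u^+$ fixed, $\ln g_j$ and $\ln h_m$ are affine in $\nu$. So $W(u^+,\cdot)$ is an affine function plus a nonnegative combination of exponentials of affine functions, and it is convex. At $\nu^+$, the derivative of the $K$ term with respect to $\nu_i$ is $R_i(u^+)-R_i(v^+)$. The gradient of $W(u^+,\cdot)$ there is thus $-R(v^+)$. Convexity and inequality (12) yield

$$W(u^+,\nu)\ge W^++\sum_iR_i(v^+)(\nu_i^+-\nu_i)\ge W^++2\alpha G^+=\Psi^+.$$

Together with inequality (15), this proves the proposition. ∎

We can now state the convergence result.

**Theorem 3.** *For every MNL or CNL SUE model satisfying Assumption 1, and every $M\ge\max\{1,\kappa\}$, metered averaging satisfies*

$$\operatorname{err}(f^n)^2\le12M\Big(1-\frac1{32p^2M}\Big)^n\qquad\text{for all } n\ge0.$$

*In particular, $\operatorname{err}(f^n)\le\varepsilon$ whenever $n\ge32p^2M\ln(12M/\varepsilon^2)$.*

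**Proof.** Initially $W=(e^{-M}+2M)Q$ and $2\alpha G\le4\alpha MQ\le Q/4$, so $\Psi\le3MQ$. Propositions 2, 3 and 5 give

$$\sum_j\operatorname{kl}(f_j^n,f_j^*)\le3MQ(1-\alpha/2)^n.$$

By (b), the total flow in $f^n$ is at most $Q$. The Cauchy-Schwarz inequality and $\operatorname{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$ give

$$\|f^n-f^*\|_1^2\le\sum_j\Big(\sqrt{f_j^n}+\sqrt{f_j^*}\Big)^2\sum_j\Big(\sqrt{f_j^n}-\sqrt{f_j^*}\Big)^2\le4Q\sum_j\operatorname{kl}(f_j^n,f_j^*). \tag{16}$$

Dividing by $Q^2$ finishes the proof. ∎

**Remark 2:** No pair is ever assigned more than its demand, and the total unassigned demand is at most $Q\operatorname{err}(f^n)$. Assigning it in any way gives a feasible output and at most doubles the error.

**Remark 3:** The index $\kappa$ need not be known. For $0<\varepsilon<1$, run the algorithm with $M=1,2,4,\dots$, each time for the number of iterations in Theorem 3. The first run with $M\ge\kappa$ ends after a total of $O\big(p^2(1+\kappa)\ln((2+\kappa)/\varepsilon)\big)$ loadings. That run and all later ones have error at most $\varepsilon$.

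### 4.3. Near-optimality among averaging schemes

Remark 1 might suggest that better weights would replace $\kappa$ by $\sqrt\kappa$, as happens for quadratic problems. The next result rules this out for bounds that are independent of the network size.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For every $p\ge1$, every sufficiently large $\kappa$ and every $0<\varepsilon\le\kappa^{-2}$, there is an MNL network with BPR exponent $p$ and congestion index at most $\kappa$ on which every averaging scheme satisfies*

$$\operatorname{err}(f^n)>\varepsilon\qquad\text{for all } n\le\frac{c\,\kappa\ln(1/\varepsilon)}{\ln^2\kappa}.$$

**Proof.** We specify the network as in Section 3.1, which also works for $p=1$. For integers $N,L\ge2$, put $\eta=1/(8(N+1)^2)$ and $\Delta=2\ln(1/\eta)$.

Pair $l=1,\dots,L$ has demand $q_l=\eta^{l-1}$ and paths $0,\dots,N$ with equal equilibrium flows. Its path $j\ge1$ has one congestible link, with equilibrium delay $(2N-j)\Delta$. Give this path and this link the *rank* $(l-1)N+j$. For $l\ge2$, path 0 uses the two links of ranks $(l-1)N-1$ and $(l-1)N$. Path 0 of the first pair has no congestible link. The congestion index is $(2N+1)\Delta$.

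Call a flow *$n$-limited* if no pair exceeds its demand and each path of rank above $n$ carries at most the fraction $\eta$ of its pair's demand. Under such a flow, a link of pair $l$ with rank above $n$ carries at most $\eta q_l+\eta q_l$, counting the next pair. Its equilibrium flow is at least $q_l/(N+1)$. Its delay is therefore at most the fraction $1/(4(N+1))$ of its equilibrium delay.

Consider a path $j\ge1$ of rank above $n+2$. Path $j-1$ of the same pair uses only links of rank above $n$, so its delay is at most $\Delta/2$. Also $D_{j-1}^*-D_j^*\ge\Delta$. Eq. (4) gives $F_j/q_l\le e^{-\Delta/2}=\eta$. Thus the loading of an $n$-limited flow is $(n+2)$-limited.

Since $f^0=0$ is 0-limited, induction shows that $f^n$ is $2n$-limited. For $2n\le(L-1)N$, the last pair alone gives

$$\operatorname{err}(f^n)\ge\frac{Nq_L}{Q}\Big(\frac1{N+1}-\eta\Big)\ge\frac{\eta^{L-1}}4,$$

where we used $Q\le2$.

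Take the largest $N$ with $(2N+1)\Delta\le\kappa$. Then $N=\Theta(\kappa/\ln\kappa)$, and $\eta/4>\kappa^{-2}$ for large $\kappa$. Take the largest $L$ with $\eta^{L-1}/4>\varepsilon$. Then $L\ge2$ and $L-1=\Theta(\ln(1/\varepsilon)/\ln\kappa)$. So $(L-1)N/2$ has the required order. ∎

## 5. Extensions

### 5.1. Affine link costs

The condition $p>1$ in Theorems 1 and 2 cannot be dropped. For affine costs, constant steps followed by one final unit step already give a bound that is independent of the network size.

**Proposition 6.** *Consider the MNL model with nondecreasing affine link costs and $\kappa>0$. The step size scheme with constant step $0<\alpha\le1/(1+\kappa)$ satisfies*

$$\operatorname{err}\big(F(f^n)\big)^2\le8\kappa(1-\alpha)^{n-1}\qquad\text{for all } n\ge1.$$

**Proof.** The function

$$U(\psi)=\sum_jf_j^*\psi_j+\sum_wq_w\ln\sum_{j\in w}\frac{f_j^*}{q_w}e^{-\psi_j}$$

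is convex, and $U(0)=0$. For $\psi=D(f)-D^*$ and $g=F(f)$, it equals $\sum_j\operatorname{kl}(f_j^*,g_j)$.

The delays are linear, so one step gives $\psi^+=(1-\alpha)(\psi+\delta)$, where

$$\delta_j=\sum_{a\in j}\frac{\alpha d_a^*}{1-\alpha}\Big(\frac{y_a}{x_a^*}-1\Big)$$

and $y$ denotes the link flows of $g$. Apply Proposition 4 with $f'=f^*$ and $\omega_a=\alpha d_a^*/(1-\alpha)$. Every $\Omega_j$ is at most one. Using $\ln t\le t-1$, we obtain

$$U(\psi+\delta)-U(\psi)\le\sum_j\big[f_j^*\delta_j+g_j(e^{-\delta_j}-1)\big]\le0.$$

Convexity then gives $U(\psi^+)\le(1-\alpha)U(\psi+\delta)\le(1-\alpha)U(\psi)$.

At $n=1$, linearity gives $\sum_jf_j^*D_j(f^1)=\sum_jf_j^1D_j^*\le\kappa Q$. Also $-\psi_j\le\kappa$, so $U\le2\kappa Q$. The argument of inequality (16) finishes the proof. ∎

### 5.2. Link-based SUE models

In Eq. (10), $s_w$ is $\theta$ times the increase of the expected minimum perceived cost over its free-flow value. The metered loading is an ordinary logit loading with demands $q_we^{\nu_w-s_w}$. For the MNL model, the algorithm therefore needs only the link flows and one meter per pair. It can be run with the procedure of Dial (1971) on fixed acyclic subnetworks. Theorem 3 applies unchanged, with $\kappa$ taken over the implicit path set, even if that set is exponentially large.

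### 5.3. Combination with the BB step size

The step $\alpha$ of Section 4 is chosen for the worst case, and we expect the BB scheme to be much faster on typical networks. The two can be combined, because $\Psi$ and admissibility can be evaluated without knowing $f^*$.

Run the BB scheme alongside metered averaging. From a feasible BB iterate $\tilde f$, form the state with $f=\tilde f$, $z_m=\tilde f_m$ and $\nu=s(\tilde f)$. Adopt this state whenever it is admissible and has a smaller $\Psi$ than the current one. Propositions 2, 3 and 5 hold for every admissible state. The bound of Theorem 3 therefore remains valid, at the cost of two loadings per iteration.

## 6. Concluding Remarks

This paper examined how far step size determination can speed up the standard SUE iteration. Table 1 summarizes the results.

**TABLE 1** Worst-case number of loadings for the MNL model with a fixed BPR exponent $p>1$

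| Regime | Every step size scheme | Metered averaging |
|---|---|---|
| Fixed $\varepsilon<1$, $\kappa\to\infty$ | at least $e^{c\kappa}$ | $O(\kappa\ln\kappa)$ |
| $\kappa=6$, $\varepsilon\to0$ | at least $\varepsilon^{-c}$ | $O(\ln(1/\varepsilon))$ |

Keeping every iterate feasible is usually regarded as a merit of Eq. (1). Among schemes that average loadings, it has an exponential worst-case cost. Withholding demand temporarily removes that cost, and the resulting guarantee covers both the MNL and CNL models.

The lower bounds concern families of constructed networks with prescribed working path sets. They do not contradict the performance reported by Du et al. (2021), or asymptotic linear convergence on a fixed network. They also do not cover other initial points, steps outside $[0,1]$, or methods with other search directions, such as gradient projection or the Newton method of Bagchi and Boyles (2026). No numerical experiments are reported here, and the constants have not been optimized.

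It remains open whether the logarithmic gap between Theorems 3 and 4 can be closed, whether metering extends to the probit model, and what step size schemes can guarantee when every path has few links.

## REFERENCES

Awerbuch, B., & Khandekar, R. (2009). Stateless distributed gradient descent for positive linear programs. *SIAM Journal on Computing*, 38(6), 2468–2486.

Bach, F. (2015). Duality between subgradient and conditional gradient methods. *SIAM Journal on Optimization*, 25(1), 115–129.

Bagchi, D., & Boyles, S. D. (2026). Spectral analysis of the logit mapping and implications for stochastic user equilibrium algorithms. arXiv:2605.21843.

Bar-Gera, H., & Boyce, D. (2006). Solving a non-convex combined travel forecasting model by the method of successive averages with constant step sizes. *Transportation Research Part B*, 40(5), 351–367.

Barzilai, J., & Borwein, J. (1988). Two-point step size gradient methods. *IMA Journal of Numerical Analysis*, 8(1), 141–148.

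Chen, M., & Alfa, A. (1991). Algorithms for solving Fisk's stochastic traffic assignment model. *Transportation Research Part B*, 25(6), 405–412.

Daganzo, C., & Sheffi, Y. (1977). On stochastic models of traffic assignment. *Transportation Science*, 11, 253–274.

Dial, R. (1971). A probabilistic multipath traffic assignment model which obviates path enumeration. *Transportation Research*, 5(2), 83–111.

Du, M., Tan, H., & Chen, A. (2021). A faster path-based algorithm with Barzilai-Borwein step size for solving stochastic traffic equilibrium models. *European Journal of Operational Research*, 290(3), 982–999.

Fischer, S., Räcke, H., & Vöcking, B. (2010). Fast convergence to Wardrop equilibria by adaptive sampling methods. *SIAM Journal on Computing*, 39(8), 3700–3735.

Fisk, C. (1980). Some developments in equilibrium traffic assignment. *Transportation Research Part B*, 14, 243–255.

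Guzmán, C., & Nemirovski, A. (2015). On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 31(1), 1–14.

Hofbauer, J., & Sandholm, W. H. (2007). Evolution in games with randomly disturbed payoffs. *Journal of Economic Theory*, 132(1), 47–69.

Jaggi, M. (2013). Revisiting Frank-Wolfe: Projection-free sparse convex optimization. *Proceedings of the 30th International Conference on Machine Learning*, 427–435.

Liu, H., He, X., & He, B. (2009). Method of successive weighted averages (MSWA) and self-regulated averaging schemes for solving stochastic user equilibrium problem. *Networks and Spatial Economics*, 9, 485–503.

Maher, M. (1998). Algorithms for logit-based stochastic user equilibrium assignment. *Transportation Research Part B*, 32(8), 539–549.

Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Boston: Kluwer.

Oyama, Y., Hara, Y., & Akamatsu, T. (2022). Markovian traffic equilibrium assignment based on network generalized extreme value model. *Transportation Research Part B*, 155, 135–159.

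Powell, W. B., & Sheffi, Y. (1982). The convergence of equilibrium algorithms with predetermined step sizes. *Transportation Science*, 16(1), 45–55.

Prashker, J., & Bekhor, S. (1999). Stochastic user-equilibrium formulations for extended-logit assignment models. *Transportation Research Record*, 1676, 145–152.

Sheffi, Y. (1985). *Urban Transportation Networks*. Englewood Cliffs, NJ: Prentice-Hall.

Spiess, H. (1990). Conical volume-delay functions. *Transportation Science*, 24(2), 153–158.

Vu, D. Q., Antonakopoulos, K., & Mertikopoulos, P. (2021). Fast routing under uncertainty: Adaptive learning in congestion games with exponential weights. *Advances in Neural Information Processing Systems*, 34.

Young, N. E. (2001). Sequential and parallel algorithms for mixed packing and covering. *Proceedings of the 42nd IEEE Symposium on Foundations of Computer Science*, 538–546.
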